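\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\SBM}{\mathrm{SBM}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\deq}{\mathrel{\mathop:}=}

\title{\bfseries Counting Bethe--Hessian Outliers with Centered Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bethe--Hessian of a sparse stochastic block model has one negative outlier for each planted eigenvalue beyond the Kesten--Stigum threshold. Stephan and Zhu proved this for expected degree $d\geq2$, and Dong and McKenzie for every $d>1$. We give a short proof for every $d>1$, with a slightly wider range for the spectral cutoff.

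As in the earlier proofs, the upper bound on the number of outliers comes from the known spectrum of the nonbacktracking matrix. The lower bound, where the difficulty lay, becomes a computation of one mean and one variance in the finite graph. Our test vectors are sums over paths of products of centered edge variables, with a linear cutoff in the length of the path. The argument needs no $2$-core, branching process or local limit.
\end{abstract}

\section{Introduction}

In the stochastic block model (SBM), each vertex carries a hidden label, and the labels of two vertices determine the chance that they are adjacent \cite{HLL}. When the expected degree is a constant $d$, the labels can be partially recovered in polynomial time above the Kesten--Stigum threshold \cite{Mas,MNS}. One way to do so, proposed in \cite{KMM} and justified in \cite{BLM}, uses the outlying eigenvalues of the nonbacktracking matrix. That matrix is indexed by directed edges and is not symmetric. Saade, Krzakala and Zdeborov\'a \cite{SKZ} suggested a symmetric substitute indexed by vertices.

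\begin{definition}[Bethe--Hessian]
For a graph with adjacency matrix $A$ and diagonal degree matrix $D$, and for $t\in\bR$, put
\[
H(t)\deq(t^2-1)I+D-tA.
\]
\end{definition}

They predicted that the negative eigenvalues of $H(\sqrt d)$ and $H(-\sqrt d)$ count the planted eigenvalues above $\sqrt d$ and below $-\sqrt d$, respectively. The Ihara--Bass formula and the results of \cite{BLM} show that there cannot be more negative outliers than predicted. The problem is to show that there are enough, that is, to find test vectors on which the quadratic form is negative.

Mohanty, Raghavendra and Wu \cite{MRW} obtained test vectors by summing a planted eigenvector over the endpoints of nonbacktracking walks of a fixed length. They worked at a parameter $t$ that depends on the planted eigenvalue, and their method is developed further for two communities in \cite{HHMRS}. Stephan and Zhu \cite{SZ} reached $t=\pm\sqrt d$ for $d\geq2$, using eigenvectors of the nonbacktracking matrix. Dong and McKenzie \cite{DM1} then settled all $d>1$. They build vectors on the local limit of the $2$-core from orthogonal increments of the label field, weighted by random generation sizes, and extend them to the pendant trees. In a second paper \cite{DM2} they construct approximate eigenvectors from the Green's function of the Poisson tree and the spectral theory of a transfer operator. That analysis also locates the outliers and yields weak recovery.

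The purpose of this paper is to give a simpler proof of the count in \cite{DM1} (Theorem~\ref{thm:main}). It rests on two observations.

The first is that centering the edges makes the quadratic form explicit. Let $x$ be a planted eigenvector with eigenvalue $\mu$ and $\|x\|^2=n$. Let $z_k(u)$ be the sum of $x$ over the endpoints of all self-avoiding paths of length $k$ from $u$ in the complete graph, each path being weighted by the product of its entries of $A-\bE A$. Paths with different edge sets are orthogonal, because edges are independent. For $t=\pm\sqrt d$ with the sign of $\mu$, and $f=\sum_k a_kt^{-k}z_k$ with $a_0=1$, this leads to
\begin{equation}\label{eq:intro}
\frac1n\,\bE f^\top H(t)f\leq d\sum_{k\geq0}(a_k-a_{k+1})^2-(d-1)\Bigl(\frac{|\mu|}{\sqrt d}-1\Bigr)+o(1).
\end{equation}

The second is that the sum in \eqref{eq:intro} can be made as small as we like. If $a_k$ decreases linearly from $1$ to $0$ in $L$ steps, it equals $1/L$. The term being subtracted is a product of two factors, one positive above the percolation threshold and the other above the Kesten--Stigum threshold. So the form is negative once $L$ is a large constant.

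The ingredients have a history. Sums over self-avoiding paths in $A-\bE A$ appear in Massouli\'e's path expansion \cite{Mas}, and second moments of centered path polynomials are central to \cite{MNS,HS}. Testing $H(t)$ on a planted vector propagated along walks of bounded length is the idea of \cite{MRW}, and reweighting orthogonal pieces according to their depth is one of the ideas of \cite{DM1}. The linear cutoff is the textbook way to show that a weak potential well in one dimension has a bound state. What we add is the choice of test vector and the identity behind \eqref{eq:intro}, which is Proposition~\ref{prop:mean}.

\section{Main result}

\subsection{The model}

Fix a symmetric $r\times r$ matrix $P$ with nonnegative entries and a probability vector $\pi$ on $[r]$. Empty communities play no role, so we take all $\pi_i>0$. Let $\sigma:[n]\to[r]$ be a labeling that gives label $i$ to exactly $\pi_in$ vertices, and define the symmetric $n\times n$ matrix
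\[
M_{uv}\deq\frac1nP_{\sigma(u),\sigma(v)}.
\]
In $G\sim\SBM_n(P,\pi)$, each pair of distinct vertices $u,v$ is an edge with probability $M_{uv}$, independently of all other pairs. We assume that there is a number $d$ with
\begin{equation}\label{eq:degree}
\sum_{j=1}^rP_{ij}\pi_j=d>1\qquad\text{for all }i\in[r].
\end{equation}
Equivalently, every row and column of $M$ sums to $d$. An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$.

\subsection{The planted spectrum}

The signal matrix $Q\deq P\,\diag(\pi)$ is self-adjoint for the inner product $\langle\phi,\psi\rangle_\pi\deq\sum_i\pi_i\phi(i)\psi(i)$ on $\bR^r$. If $\phi\in\bR^r$ and $x=\phi\circ\sigma\in\bR^n$, then
\begin{equation}\label{eq:lift}
Mx=(Q\phi)\circ\sigma,\qquad \|x\|^2=n\|\phi\|_\pi^2,\qquad x^\top Mx=n\langle\phi,Q\phi\rangle_\pi.
\end{equation}
Every vector in the range of $M$ has the form $\phi\circ\sigma$, so $M$ and $Q$ have the same nonzero eigenvalues. An eigenvalue $\mu$ of $Q$ is \emph{informative} if $|\mu|>\sqrt d$. Counting with multiplicity, let $r_+$ be the number of eigenvalues of $Q$ above $\sqrt d$, and $r_-$ the number below $-\sqrt d$.

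\subsection{The outlier count}

Write $N_\epsilon(t)$ for the number of eigenvalues of $H(t)$ that are less than $-\epsilon$, and put $N(t)\deq N_0(t)$. The theorem below is due to Stephan and Zhu \cite{SZ} for $d\geq2$ and to Dong and McKenzie \cite{DM1} for $d>1$, apart from the range of $\epsilon$.

\begin{theorem}\label{thm:main}
Fix $P$ and $\pi$ satisfying \eqref{eq:degree}, and let $G\sim\SBM_n(P,\pi)$. There are constants $K,\epsilon_0>0$ such that, with high probability,
\begin{equation}\label{eq:main}
N_\epsilon(\sqrt d)=N(\sqrt d+\epsilon)=r_+,\qquad N_\epsilon(-\sqrt d)=N(-\sqrt d-\epsilon)=r_-
\end{equation}
for all $\epsilon$ with $K\log\log n/\log n\leq\epsilon\leq\epsilon_0$. In particular, \eqref{eq:main} holds with high probability for each fixed $0<\epsilon<\epsilon_0$, and for $\epsilon=(\log n)^{-c}$ whenever $0<c<1$.
\end{theorem}

\begin{remark}
The statement in \cite{DM1} covers fixed $\epsilon$ and $0<c<1/2$. The wider range comes from Lemma~\ref{lem:shift}, which replaces an estimate on $\|A\|$.
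\end{remark}

\begin{remark}
We quote two results, the Ihara--Bass formula \eqref{eq:IB} and Theorem~\ref{thm:NB}. They enter only in the upper bound, in the same role as in \cite{SZ,DM1}. The lower bound is proved from first principles.
\end{remark}

\section{Upper bounds from the Ihara--Bass formula}

The nonbacktracking matrix $B$ of a graph $G=([n],E)$ has a row and a column for each of the $2|E|$ directed edges. Its entry at $((u,v),(u',v'))$ is $1$ if $u'=v$ and $v'\neq u$, and is $0$ otherwise. The Ihara--Bass formula \cite{Bass} states that
\begin{equation}\label{eq:IB}
\det(sI-B)=(s^2-1)^{|E|-n}\det H(s)\qquad(s\neq\pm1).
\end{equation}
The next lemma is \cite[Lemma~5.4]{MRW}. We include its short proof.

\begin{lemma}\label{lem:crossing}
For every graph and every $t>1$, the matrix $B$ has at least $N(t)$ eigenvalues in $(t,\infty)$ and at least $N(-t)$ in $(-\infty,-t)$, counted with algebraic multiplicity.
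\end{lemma}

\begin{proof}
The eigenvalues $\lambda_1(s)\leq\dots\leq\lambda_n(s)$ of $H(s)$ are locally Lipschitz in $s$ and positive for large $|s|$. Hence for each $i\leq N(t)$ there is $s_i>t$ with $\lambda_i(s_i)=0$. If $k$ of the $s_i$ are equal to $s_*$, then $\det H(s)=O(|s-s_*|^k)$ near $s_*$. By \eqref{eq:IB}, $s_*$ is then an eigenvalue of $B$ of multiplicity at least $k$. The same argument applies on $(-\infty,-t)$.
\end{proof}

A second deterministic fact connects the two counts in \eqref{eq:main}.

\begin{lemma}\label{lem:shift}
For every graph, every $\delta>0$ and either sign,
\[
N_{2\sqrt d\,\delta}(\pm\sqrt d)\leq N\bigl(\pm(\sqrt d+\delta)\bigr).
\]
\end{lemma}

\begin{proof}
Put $s=\sqrt d$ and $t=\sqrt d+\delta$. Since $D\succeq0$ and $st>1$,
\[
\frac{H(\pm t)}t-\frac{H(\pm s)}s=\delta\Bigl(I+\frac{I-D}{st}\Bigr)\preceq2\delta I.
\]
So $H(\pm t)$ is negative definite on the span of the eigenvectors of $H(\pm s)$ with eigenvalue less than $-2s\delta$.
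\end{proof}

The spectrum of $B$ in the SBM was determined by Bordenave, Lelarge and Massouli\'e \cite{BLM}. We use the quantitative version of Stephan and Massouli\'e.

\begin{theorem}[{\cite[Theorem~2]{SM}}]\label{thm:NB}
Under the assumptions of Theorem~\ref{thm:main}, there is a constant $K_0>0$ for which the following holds with high probability. The informative eigenvalues of $Q$ can be matched, with multiplicity, to $r_++r_-$ eigenvalues of $B$ that differ from them by $o(1)$. All other eigenvalues of $B$ have modulus at most $\sqrt d+K_0\log\log n/\log n$.
\end{theorem}

\begin{remark}
This is the case of \cite[Theorem~2]{SM} with probability matrix $M$ and all edge weights equal to $1$. The parameters of that theorem are bounded here: $M$ has rank at most $r$, entries $O(1/n)$ and row sums $d$, its nonzero eigenvalues do not depend on $n$, and the corresponding unit eigenvectors have entries of size at most $(n\min_i\pi_i)^{-1/2}$. The bound given there for the other eigenvalues is $C_0^{1/\ell}\sqrt d$, with $C_0=O((\log n)^{25})$ and $\ell$ a constant multiple of $\log n$.
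\end{remark}

\begin{corollary}\label{cor:upper}
Let $K=2\sqrt d\,K_0$. With high probability, for both signs and all $\epsilon\geq K\log\log n/\log n$,
\[
N\bigl(\pm(\sqrt d+\epsilon)\bigr)\leq r_\pm,\qquad N_\epsilon(\pm\sqrt d)\leq r_\pm.
\]
\end{corollary}

\begin{proof}
On the event of Theorem~\ref{thm:NB}, Lemma~\ref{lem:crossing} gives $N(\pm(\sqrt d+\delta))\leq r_\pm$ for all $\delta\geq K_0\log\log n/\log n$. Take $\delta=\epsilon$ for the first bound. For the second, take $\delta=\epsilon/(2\sqrt d)$ and apply Lemma~\ref{lem:shift}.
\end{proof}

\section{Test vectors and the expected quadratic form}

We turn to the lower bound. Fix $t\in\{\sqrt d,-\sqrt d\}$, an integer $L\geq1$, and real numbers $(a_k)_{k\geq0}$ with $a_0=1$ and $a_k=0$ for $k\geq L$. Put $w_k\deq a_kt^{-k}$. Also fix $\phi\in\bR^r$ and let $x=\phi\circ\sigma$. Implicit constants may depend on $P,\pi,L,(a_k)$ and $\phi$, but not on $n$ or on a choice of vertices.

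A \emph{path from $u$} is a sequence $\gamma=(u_0,\dots,u_k)$ of distinct elements of $[n]$ with $u_0=u$. Its length is $|\gamma|=k\geq0$, and its edges $u_{i-1}u_i$ need not belong to $G$. Let $\Gamma_u$ be the set of paths from $u$. Define
\[
\xi_{uv}\deq A_{uv}-M_{uv}\quad(u\neq v),\qquad X_\gamma\deq\xi_{u_0u_1}\xi_{u_1u_2}\cdots\xi_{u_{k-1}u_k}\,x(u_k),
\]
so that $X_{(u)}=x(u)$. The test vector $f=f_\phi\in\bR^n$ is
\begin{equation}\label{eq:test}
f(u)\deq\sum_{\gamma\in\Gamma_u}w_{|\gamma|}X_\gamma.
\end{equation}
It depends linearly on $\phi$.

To evaluate the quadratic form, we isolate the dependence of $f(u)$ on a single edge $uv$. A path from $u$ never returns to $u$, so it can use this edge only as its first step. Therefore, for $u\neq v$,
\begin{equation}\label{eq:split}
f(u)=g_{uv}+\xi_{uv}h_{vu},
\end{equation}
where
\[
g_{uv}\deq\sum_{\substack{\gamma\in\Gamma_u\\ \gamma\text{ avoids the edge }uv}}w_{|\gamma|}X_\gamma,
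\qquad
h_{uv}\deq\sum_{\substack{\gamma\in\Gamma_u\\ \gamma\text{ avoids the vertex }v}}w_{|\gamma|+1}X_\gamma.
\]
None of $g_{uv},h_{uv},g_{vu},h_{vu}$ involves $A_{uv}$. We express their second moments through $s_0(u)\deq x(u)^2$ and
\[
s_k(u)\deq\sum_{u_1,\dots,u_k\in[n]}M_{uu_1}M_{u_1u_2}\cdots M_{u_{k-1}u_k}\,x(u_k)^2\qquad(k\geq1).
\]

\begin{lemma}\label{lem:moments}
For $u\neq v$, with $\approx$ denoting equality up to $O(1/n)$,
\begin{gather}
\begin{gathered}
\bE f(u)^2\approx\bE g_{uv}^2\approx\sum_kw_k^2s_k(u),\\
\bE g_{uv}h_{uv}\approx\sum_kw_kw_{k+1}s_k(u),\qquad
\bE h_{uv}^2\approx\sum_kw_{k+1}^2s_k(u),
\end{gathered}\label{eq:same}\\[4pt]
\bE g_{uv}g_{vu}\approx x(u)x(v),\qquad
\bE g_{uv}h_{vu}\approx w_1x(u)x(v),\qquad
\bE h_{uv}h_{vu}\approx w_1^2x(u)x(v).\label{eq:opposite}
\end{gather}
\end{lemma}

\begin{proof}
The variables $\xi_e$ are independent and centered, so $\bE X_\gamma X_{\gamma'}=0$ unless $\gamma$ and $\gamma'$ have the same edge set.

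Two paths from $u$ with the same edge set are equal. Thus only the terms
\[
\bE X_\gamma^2=x(u_k)^2\prod_{i=1}^kM_{u_{i-1}u_i}(1-M_{u_{i-1}u_i})
\]
contribute to \eqref{eq:same}. Up to a factor $1+O(1/n)$, these are summands of $s_k(u)$. Each summand of $s_k(u)$ is $O(n^{-k})$. A summand can be missing only if $(u,u_1,\dots,u_k)$ repeats a vertex or contains $v$, and there are $O(n^{k-1})$ such sequences. This proves \eqref{eq:same}.

A path from $u$ and a path from $v$ have the same edge set only if both have length $0$, or if they are the two orientations of one path joining $u$ to $v$. The first case gives the right-hand sides of \eqref{eq:opposite}. In the second case there are $O(n^{k-1})$ paths of length $k$, and each contributes $O(n^{-k})$.
\end{proof}

\begin{proposition}\label{prop:mean}
Suppose that $\|\phi\|_\pi=1$, and let $m=\langle\phi,Q\phi\rangle_\pi$. Then, up to $O(1/n)$,
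\begin{align}
\frac1n\,\bE\|f\|^2&\approx\sum_{k\geq0}a_k^2,\label{eq:norm}\\
\frac1n\,\bE f^\top H(t)f&\approx d\sum_{k\geq0}(a_k-a_{k+1})^2-(d-1)\Bigl(\frac mt-1\Bigr)-(1-a_1)^2\,\frac mt.\label{eq:form}
\end{align}
\end{proposition}

\begin{proof}
Sums over $u\neq v$ run over ordered pairs. The rows and columns of $M$ sum to $d$ and its diagonal entries are $O(1/n)$. Together with \eqref{eq:lift}, this gives
\begin{equation}\label{eq:sums}
\frac1n\sum_us_k(u)=d^k,\qquad
\frac1n\sum_{u\neq v}M_{uv}s_k(u)\approx d^{k+1},\qquad
\frac1n\sum_{u\neq v}M_{uv}x(u)x(v)\approx m.
\end{equation}
Since $t^2=d$, we have $d^kw_k^2=a_k^2$ and $d^{k+1}w_kw_{k+1}=t\,a_ka_{k+1}$. In particular, \eqref{eq:norm} follows from \eqref{eq:same} and \eqref{eq:sums}.

Next, $f^\top Df=\sum_{u\neq v}A_{uv}f(u)^2$ and $f^\top Af=\sum_{u\neq v}A_{uv}f(u)f(v)$. The event $A_{uv}=1$ has probability $M_{uv}$ and is independent of $(g_{uv},h_{uv},g_{vu},h_{vu})$. On this event $\xi_{uv}$ is the constant $1-M_{uv}\approx1$. Hence \eqref{eq:split}, Lemma~\ref{lem:moments} and \eqref{eq:sums} give
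\begin{align*}
\frac1n\,\bE f^\top Df
&\approx\frac1n\sum_{u\neq v}M_{uv}\,\bE(g_{uv}+h_{vu})^2\\
&\approx\sum_kd^{k+1}(w_k^2+w_{k+1}^2)+2w_1m
=(d+1)\sum_ka_k^2-1+2a_1\frac mt,\\[4pt]
\frac tn\,\bE f^\top Af
&\approx\frac tn\sum_{u\neq v}M_{uv}\,\bE\bigl[(g_{uv}+h_{vu})(g_{vu}+h_{uv})\bigr]\\
&\approx2t\sum_kd^{k+1}w_kw_{k+1}+t(1+w_1^2)m
=2d\sum_ka_ka_{k+1}+(d+a_1^2)\frac mt.
\end{align*}
As $H(t)=(d-1)I+D-tA$, we conclude that
\[
\frac1n\,\bE f^\top H(t)f\approx2d\sum_k(a_k^2-a_ka_{k+1})-1-\bigl(d-1+(1-a_1)^2\bigr)\frac mt.
\]
This is \eqref{eq:form}, because $2\sum_k(a_k^2-a_ka_{k+1})=1+\sum_k(a_k-a_{k+1})^2$.
\end{proof}

\section{Passing from expectations to eigenvalues}

The usual second moment estimate for counts of connected subgraphs shows that both quantities in Proposition~\ref{prop:mean} concentrate.

\begin{lemma}\label{lem:variance}
The variances of $\|f\|^2$ and $f^\top H(t)f$ are $O(n)$.
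\end{lemma}

\begin{proof}
Expand $\sum_uf(u)^2$, $\sum_{u\neq v}A_{uv}f(u)^2$ and $\sum_{u\neq v}A_{uv}f(u)f(v)$ using \eqref{eq:test}. Each term $Y$ is a bounded multiple of $X_\gamma X_{\gamma'}$ with $\gamma,\gamma'\in\Gamma_u$, or of $A_{uv}X_\gamma X_{\gamma'}$ with $\gamma\in\Gamma_u$ and $\gamma'\in\Gamma_u\cup\Gamma_v$. Let $F_Y$ be the graph formed by $\gamma$, $\gamma'$ and, in the second case, the edge $uv$. It is connected and has at most $2L$ vertices. The term $Y$ depends only on the $A_e$ with $e\in E(F_Y)$, and
\[
|Y|\leq O(1)\prod_{e\in E(F_Y)}\Bigl(A_e+\frac1n\Bigr).
\]
The factors in this product are independent, bounded by $2$, and have mean $O(1/n)$.

If $F_Y$ and $F_{Y'}$ share no edge, then $Y$ and $Y'$ are independent. Otherwise their union is connected. If it has $j$ vertices, it has at least $j-1$ edges, so
\[
|\mathrm{Cov}(Y,Y')|\leq\bE|YY'|+\bE|Y|\,\bE|Y'|=O(n^{1-j}).
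\]
There are $O(n^j)$ pairs of terms whose union has $j$ vertices. Summing over $j\leq4L$ proves the lemma.
\end{proof}

We now choose the coefficients $a_k$.

\begin{proposition}\label{prop:lower}
There is a constant $\kappa>0$ such that, with high probability, $N_\kappa(\sqrt d)\geq r_+$ and $N_\kappa(-\sqrt d)\geq r_-$.
\end{proposition}

\begin{proof}
It suffices to find $\kappa$ for each sign separately. Let $t=\pm\sqrt d$, and assume $r_\pm\geq1$. Let $U\subseteq\bR^r$ be the span of the eigenvectors of $Q$ whose eigenvalues satisfy $\mu/t>1$, so that $\dim U=r_\pm$. Let $\beta>0$ be the least value of $(d-1)(\mu/t-1)$ among these eigenvalues, and set
\[
L\deq\lceil2d/\beta\rceil,\qquad a_k\deq\max\{1-k/L,\,0\}.
\]
For $\phi\in U$ with $\|\phi\|_\pi=1$ we have $(d-1)(m/t-1)\geq\beta$, and in particular $m/t>0$. So the right-hand side of \eqref{eq:form} is at most $d/L-\beta\leq-\beta/2$. The right-hand side of \eqref{eq:norm} is at most $L$.

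By Lemma~\ref{lem:variance} and Chebyshev's inequality, $f_\phi^\top H(t)f_\phi/n$ and $\|f_\phi\|^2/n$ converge in probability to these right-hand sides for each such $\phi$. Both are quadratic forms in $\phi$ on the fixed finite-dimensional space $U$. By polarization their matrix entries converge in probability, so the convergence is uniform on the unit sphere of $U$. Hence, with high probability,
\[
f_\phi^\top H(t)f_\phi<-\frac{\beta n}4\quad\text{and}\quad\|f_\phi\|^2\leq2Ln\qquad\text{for all }\phi\in U\text{ with }\|\phi\|_\pi=1.
\]
The first inequality shows that $\phi\mapsto f_\phi$ is injective on $U$. Its image is thus a subspace of dimension $r_\pm$ on which the Rayleigh quotient of $H(t)$ is less than $-\beta/(8L)$. The Courant--Fischer theorem gives the claim with $\kappa=\beta/(8L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K$ from Corollary~\ref{cor:upper} and $\kappa$ from Proposition~\ref{prop:lower}, and put $\epsilon_0=\kappa/(2\sqrt d)$. With high probability the conclusions of both results hold. Then, for either sign and all $K\log\log n/\log n\leq\epsilon\leq\epsilon_0$,
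\[
r_\pm\leq N_\kappa(\pm\sqrt d)\leq N_\epsilon(\pm\sqrt d)\leq r_\pm,
\]
and, by Lemma~\ref{lem:shift},
\[
r_\pm\leq N_\kappa(\pm\sqrt d)\leq N_{2\sqrt d\,\epsilon}(\pm\sqrt d)\leq N\bigl(\pm(\sqrt d+\epsilon)\bigr)\leq r_\pm.\qedhere
\]
\end{proof}

\begin{remark}
Formula \eqref{eq:form} also accounts for the earlier restriction $d\geq2$. Let $Q\phi=\mu\phi$ with $y\deq t/\mu\in(0,1)$, and take $a_k=y^k$ for $k<L$. As $L\to\infty$, the ratio of the right-hand sides of \eqref{eq:form} and \eqref{eq:norm} tends to
\[
\frac{(1-y)^2}{y}\,(y+y^2-d).
\]
This agrees with the Rayleigh quotient found in \cite{SZ} for the vectors coming from the nonbacktracking matrix. It is negative for all $y\in(0,1)$ exactly when $d\geq2$. For $d<2$ and $y$ near $1$ these coefficients decay too quickly, and a slower cutoff is all that is needed.
\end{remark}

\end{document}
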